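\documentclass[11pt]{amsart}

\usepackage{microtype}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\algs}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D\left(#1\,\middle\|\,#2\right)}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\DeclareMathOperator{\In}{In}

\begin{document}

\title{The Time to Decide on the Average with Short Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $n$ anonymous agents that know only an upper bound~$N$ on~$n$.
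They broadcast over a directed network that is strongly connected in every round and is chosen by an oblivious adversary.
For constant accuracy and error probability, Charron-Bost and Lambein-Monette showed that such agents can \emph{converge} to the average of their inputs in $O(n)$ rounds with messages of $O(\log\log n)$ bits.
To make them \emph{decide irrevocably} in linear time, they used $O(\log N\log\log N)$ bits.

We show that, when $N$ is large, deciding is inherently more expensive than converging.
With messages of constant size, every Monte Carlo algorithm needs $\Omega\big(n\sqrt{\log(N/n)}/\log n\big)$ rounds to decide, even with unbounded memory and synchronous starts.
This is optimal up to the factor $\log n$: with synchronous starts and $N\geq 2n$, two-bit messages suffice to decide in $O\big(n\sqrt{\log(N/n)}\big)$ rounds.
We also determine the message size needed, with synchronous starts, to decide within $cn$ rounds for all $n\leq N$.
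It is $\Theta(1+\log N/c^2)$ for every $c$ above an absolute constant.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about termination in \emph{average consensus}.
Each of $n$ agents holds an input $\theta_u\in[0,1]$ and must estimate the average~$\theta$ of the inputs within an error~$\varepsilon$.
The agents \emph{converge} if their estimates are accurate from some round on.
They \emph{decide} if each of them commits to an accurate estimate once and for all, which is what a calling program needs.

Charron-Bost and Lambein-Monette~\cite{CL} gave Monte Carlo algorithms for both tasks, for anonymous agents in a directed network that changes over time but is always strongly connected.
Fix the accuracy and the error probability.
Their algorithm~$\overline{\mathcal{R}}$ converges in $O(n)$ rounds with messages of $O(\log\log n)$ bits.
To decide, the agents are given a bound $N\geq n$, and two options are offered.
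They may keep the short messages and wait $O(N)$ rounds.
Or they may run the algorithm~$\overline{\mathcal{R}}_{\mathcal{D}}$, which decides within $2n$ rounds but sends $O(\log N\log\log N)$ bits per message.
We ask whether short messages and a linear decision time can be had together, and what lies between the two options.

\subsection{Contribution}

We work in the model of~\cite{CL}, and in particular the adversary is oblivious.
In this introduction, the accuracy is $1/4$ and the error probability is $1/3$.

Our main result, Theorem~\ref{theo:main}, is that every algorithm with $B$-bit messages needs
\[
  \Omega\left(\frac{n\sqrt{\log(N/n)}}{2^{B/2}\log n}\right)
\]
rounds to decide on some network of at most $n$ agents.
Nothing is assumed about the memory of the agents or the content of their messages.
The bound holds even if the agents start simultaneously and know their out-degrees.
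With messages of the size used by~$\overline{\mathcal{R}}$, it reads $n\sqrt{\log(N/n)}/(\log n)^{O(1)}$.
So convergence takes linear time, while deciding does not once $\log N$ exceeds a suitable power of $\log n$.

The square root is the correct dependence on~$N$.
For synchronous starts and $B\geq2$, Theorem~\ref{theo:alg} gives an algorithm that decides in
\[
  O\left(n+n\sqrt{\log(N/n)/B}\right)
\]
rounds.
For constant $B$, the two bounds differ by a factor $O(\log n)$, however large $N$ is.
By comparison, flooding the $\Theta(\log N)$ samples of~$\overline{\mathcal{R}}_{\mathcal{D}}$ one after the other takes order $n\log N$ rounds.

For long messages, a simpler argument gives the lower bound $\Omega\big(\sqrt{n\log(N/n)/B}\big)$ (Theorem~\ref{theo:ring}).
Together with the algorithm, it shows that a guarantee of $cn$ rounds for all $n\leq N$ costs $\Theta(1+\log N/c^2)$ bits per message, for synchronous starts and $c$ above an absolute constant.
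It also shows that the message size of~$\overline{\mathcal{R}}_{\mathcal{D}}$ is optimal, as a function of~$N$, up to the factor $\log\log N$.
The hard instances for these last two statements are small networks, whereas Theorem~\ref{theo:main} concerns all large sizes.
None of our lower bounds is superlinear when $N$ is polynomial in~$n$.

\begin{table}[ht]
\caption{Average consensus with constant accuracy and error probability}\label{table:comparison}
\centering\small
\begin{tabular}{llll}
\toprule
 & Rounds & Message size & Guarantee\\
\midrule
$\overline{\mathcal{R}}$~\cite{CL} & $O(n)$ & $O(\log\log n)$ & converges\\
$\overline{\mathcal{R}}$ and waiting~\cite{CL} & $O(N)$ & $O(\log\log n)$ & decides, synchronous starts\\
$\overline{\mathcal{R}}_{\mathcal{D}}$~\cite{CL} & $2n$ after the last start & $O(\log N\log\log N)$ & decides\\
Theorem~\ref{theo:alg} & $O(n+n\sqrt{\log(N/n)/B})$ & $B\geq2$ & decides, synchronous starts\\
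\midrule
Theorem~\ref{theo:ring} & $\Omega(\sqrt{n\log(N/n)/B})$ & $B$ & needed to decide\\
Theorem~\ref{theo:main} & $\Omega(n\sqrt{2^{-B}\log(N/n)}/\log n)$ & $B$ & needed to decide\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}

The algorithms of~\cite{CL} estimate sums from minima of exponential variables, following Mosk-Aoyama and Shah~\cite{MS}.
Their stopping rule descends from the approximate counting algorithm of Kuhn, Lynch and Oshman~\cite{KLO} and the firing algorithm of Charron-Bost and Moran~\cite{CM}.
It uses order $\log N$ samples, so that no agent of a large network stops by accident.
Table~\ref{table:comparison} compares the results of~\cite{CL} with ours.

That anonymous randomized agents need a size bound in order to terminate goes back to Itai and Rodeh~\cite{IR}.
The closest quantitative work is that of Abrahamson, Adler, Higham and Kirkpatrick~\cite{AAHK,AAHKtr} on solitude verification in asynchronous anonymous rings.
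The quantity $n\sqrt{\log(N/n)}$ already appears there, as a total number of \emph{bits}.
From these works we take the idea of repeating a small execution inside a large ring, and Theorem~\ref{theo:ring} is essentially a synchronous form of their argument.
A fixed ring can carry $n$ bits in every round, so their bound does not yield a comparable number of \emph{rounds}.
Our contribution is to show that a dynamic topology forces that many rounds up to a factor $\log n$, and that no topology forces more.

The known superlinear lower bounds for information spreading in dynamic networks mostly concern token-forwarding algorithms.
They are proved against an adaptive adversary~\cite{KLO,DPRSV,HK} or, for narrower classes of algorithms, against an oblivious one~\cite{AALPR}.
Blanc, Di Luna and Viglietta~\cite{BDV} proved a lower bound for all \emph{deterministic} one-bit algorithms that compute the set of inputs drawn from a large universe.
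They also gave deterministic one-bit algorithms for undirected networks, which Castronuovo, Dennunzio and Margara~\cite{CDM} improved: with a known number of leaders, the agents can count and terminate in $O(n^3\log n)$ rounds.
Theorem~\ref{theo:main} differs from these lower bounds in that it covers all randomized algorithms, uses an oblivious adversary, and needs only binary inputs.

\subsection{Techniques}

For the lower bounds, we join two copies of a small network, called a \emph{cell}, in a cycle.
Let $J$ be the mutual information between the two streams of messages that the cells send to each other.
We show that a chain of $k$ cells behaves like this cycle with probability $e^{-O(k(J+1))}$.
An agent that decides in $T$ rounds sees only $k=O(T/n)$ cells, so $\log(N/n)=O((J+1)T/n)$.
The proof reverses the chain and applies an elementary case of the Blakley--Roy inequality~\cite{BR}.

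The main difficulty is to build a cell for which $J$ is small, although a path crosses it in every round and the adversary does not see the messages.
In our cell, this path picks one random agent in each of $O(\log n)$ layers, and we obtain $J=O(2^BT\log^2n/n)$.
The analysis introduces an observer that samples messages from the layers, at rates decreasing geometrically away from the middle layer.
Using random samples to remove correlations is the idea behind the pinning lemmas of Montanari~\cite{Mon} and of Raghavendra and Tan~\cite{RT}.

The algorithm follows a familiar scheme: guess the size, test the guess, and spread an alarm if the test fails (see~\cite{KLO,CDM} and the references there).
What is new is a test in which $k$ floods reduce the probability of a wrong acceptance to $e^{-\Omega(k^2)}$.

\subsection*{Organization}
Section~\ref{sec:prelim} contains the model and two information inequalities.
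Section~\ref{sec:unroll} reduces lower bounds to the construction of cells, and Section~\ref{sec:cell} constructs the cell behind the main theorem.
The algorithm is in Section~\ref{sec:alg}, and open questions are in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Computation model}

A \emph{network} is a finite set of agents with a sequence ${(G_t)}_{t\geq1}$ of strongly connected directed graphs on that set, each with a self-loop at every agent.
In round~$t$, each agent broadcasts one message, receives the multiset of the messages of its in-neighbors in~$G_t$, and updates its state.
All agents start in round~$1$, run the same code, and know an integer~$N$ that bounds their number.
They have private, independent random oracles, and the graphs do not depend on these oracles.
Each agent may \emph{decide} on a real value, at most once.

Our lower bounds use only two weak requirements on an algorithm.
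\begin{itemize}
\item It is \emph{safe} if, for every network of at most $N$ agents and all inputs, with probability at least $2/3$ no agent ever decides on a value at distance more than $1/4$ from~$\theta$.
\item It \emph{decides at size~$n$ in $T$ rounds with $B$ bits} if there is a set $\Sigma$ of $Q:=2^B\geq2$ messages with the following property.
For every network of at most $n$ agents and all inputs, with probability at least $2/3$, all agents decide by round~$T$ on values within $1/4$ of~$\theta$, and all messages of the rounds $1,\ldots,T$ lie in~$\Sigma$.
\end{itemize}
Thus, as in~\cite{CL}, the message size may grow with~$n$ and need only be bounded with good probability.

\subsection{Dynamic paths}

For $s\leq t$, let $\In_{s,t}(u)$ be the set of agents~$v$ for which there is a sequence $v=v_s,v_{s+1},\ldots,v_t=u$ in which each $(v_{i-1},v_i)$ is an edge of~$G_i$.
This set contains~$u$.
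Since every nonempty proper set of agents has an incoming edge in every round, a network of $n$ agents satisfies
\begin{equation}\label{eq:cone}
  |\In_{s,t}(u)|\geq\min\{n,\,t-s+1\}.
\end{equation}
To \emph{flood} a binary vector for $m$ rounds, each agent repeats $m$ times the following step: it broadcasts its vector and replaces it with the entrywise OR of the vectors received.
By~\eqref{eq:cone}, if $m\geq n$ then all agents obtain the OR of all the initial vectors.

\subsection{Information inequalities}

We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, all in nats, and use their standard properties~\cite{CT}.
They are applied only to variables with finitely many values.
The first lemma says that if one sample is informative about its source, then two samples are informative about each other.

\begin{lemma}\label{lemma:two}
Let $Y$ and $Y'$ take values in a set of size~$Q$ and be i.i.d.\ given a variable~$F$.
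Then ${I(Y;F)}^2\leq 2Q\,I(Y;Y')$.
\end{lemma}
\begin{proof}
Let $p_\sigma:=\Pr[Y=\sigma\mid F]$ and $\mu_\sigma:=\E\, p_\sigma$, and ignore the values with $\mu_\sigma=0$.
Let $s_\sigma:=\ln(\E[p_\sigma^2]/\mu_\sigma^2)\geq0$.
Jensen's inequality for the probability density $p_\sigma/\mu_\sigma$ gives
\[
  I(Y;F)=\sum_\sigma\mu_\sigma\,\E\left[\frac{p_\sigma}{\mu_\sigma}\ln\frac{p_\sigma}{\mu_\sigma}\right]\leq\sum_\sigma\mu_\sigma s_\sigma .
\]
The function $f(x):=x\ln x-x+1$ is nonnegative, and $f(e^s)=\int_0^s te^t\,dt\geq s^2/2$ for $s\geq0$.
Keeping only the diagonal terms, we get
\[
  I(Y;Y')=\sum_{\sigma,\tau}\mu_\sigma\mu_\tau\, f\left(\frac{\E[p_\sigma p_\tau]}{\mu_\sigma\mu_\tau}\right)\geq\frac12\sum_\sigma{(\mu_\sigma s_\sigma)}^2 .
\]
The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

The second lemma concerns a set $U$ of $m\geq2$ agents, exactly one of which receives a symbol in each round.
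A \emph{history} is a sequence $X=(X_0,\ldots,X_T)$, where $X_0={(\omega_u)}_{u\in U}$ has one entry per agent, and $X_t=(x_t,y_t)\in U\times\Sigma$ for $t\geq1$.
The \emph{share} $X^u$ of agent~$u$ is given by $X^u_0:=\omega_u$, and for $t\geq1$ by $X^u_t:=y_t$ if $x_t=u$ and $X^u_t:=\bot$ otherwise.
If $P$ is a law of~$X$, then $P^u$ denotes the resulting law of~$X^u$.
The shares are not independent, but relative entropy is still superadditive up to a constant.
An inequality of the same kind for random permutations is due to Carlen, Lieb and Loss~\cite{CLL}.

\begin{lemma}\label{lemma:share}
Let $\nu$ be a law under which all the $\omega_u$, $x_t$ and $y_t$ are independent and each $x_t$ is uniform.
Then every law~$P$ satisfies $\sum_{u\in U}\KL{P^u}{\nu^u}\leq3\,\KL{P}{\nu}$.
\end{lemma}
\begin{proof}
Consider first a single round $t\geq1$.
Let $\nu_t$ be the law of $X_t$ under~$\nu$, and let $\rho$ be any law of~$X_t$.
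Write $1/m+\delta_u$ for the probability that $x_t=u$ under~$\rho$, so that $\sum_u\delta_u=0$.
Separating the outcome~$\bot$ from the others gives
\[
  \sum_u\KL{\rho^u}{\nu_t^u}=\KL{\rho}{\nu_t}+\sum_u\left(1-\frac1m-\delta_u\right)\ln\frac{1-1/m-\delta_u}{1-1/m}.
\]
Since $\ln z\leq z-1$, the last sum is at most $\frac{m}{m-1}\sum_u\delta_u^2\leq2\sum_u\delta_u^2$.
Moreover $\max_u|\delta_u|\leq\frac12\sum_u|\delta_u|$, so Pinsker's inequality yields $\sum_u\delta_u^2\leq\frac12{(\sum_u|\delta_u|)}^2\leq\KL{\rho}{\nu_t}$.
This proves the claim for one round.
For~$X_0$ it holds with the constant~$1$, because $\nu_0$ is a product law.

In general, the chain rule and the convexity of relative entropy give
\[
  \KL{P^u}{\nu^u}=\sum_{t=0}^T\E\,\KL{P(X_t^u\mid X^u_{<t})}{\nu_t^u}\leq\sum_{t=0}^T\E\,\KL{P(X_t^u\mid X_{<t})}{\nu_t^u}.
\]
We sum over~$u$, apply the one-round bound to $\rho=P(X_t\mid X_{<t})$, and use the chain rule for $\KL{P}{\nu}$.
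\end{proof}

\section{Unrolling a network}\label{sec:unroll}

In this section and the next, $N>n\geq2$, and $\A$ is a safe algorithm that decides at size~$n$ in $T$ rounds with $B$ bits.
We extend its transition rule arbitrarily to histories that cannot occur.
Let $\A'$ be the algorithm that runs~$\A$ but replaces every outgoing message outside~$\Sigma$ with a fixed element of~$\Sigma$.

A \emph{cell} is a set of agents with a random sequence of directed graphs, independent of the oracles.
It has two distinguished agents, possibly equal, called the \emph{collector} and the \emph{speaker}.
In each graph, every agent must have a self-loop, be reachable from the collector, and reach the speaker.
The \emph{delay} of the cell is the least number of agents on a path from the collector to the speaker, in the union of all the graphs that may occur.
The agents of a cell always have input~$0$.

To \emph{link} one cell to another is to add, in every round, an edge from the speaker of the first to the collector of the second.
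Cells linked in a cycle form a graph that is strongly connected in every round.
The \emph{twin network} of a cell consists of two independent copies linked in a cycle.
Let $W,W'\in\Sigma^T$ be the words sent by the two speakers when $\A'$ runs on the twin network, and let
\[
  J:=I(W;W').
\]

\begin{prop}\label{prop:unroll}
For every cell with at most $n/2$ agents and with delay~$p$, we have $T\geq p$ and
\[
  \ln(N/n)\leq(5J+12)\,T/p .
\]
\end{prop}
\begin{proof}
A \emph{chain} consists of $k$ independent copies of the cell, each linked to the next.
Its first collector is fed one outside message per round.
These messages need at least $kp$ rounds to affect the last speaker.
Hence, if $kp>T$, the state of that speaker after round~$T$ depends only on the oracles and the graphs of the chain.
We say that the chain \emph{errs} if, under~$\A$, this speaker decides by round~$T$ on a value at most~$1/4$.

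Suppose that $T<p$.
The guarantee of~$\A$ on the twin network then shows that a chain of one cell errs with probability at least~$2/3$.
Close this cell into a cycle with a directed path of agents with input~$1$, so that there are $N$ agents in all.
Then $\theta>1/2$, which contradicts safety.
Here and below, the guarantees of~$\A$ extend to random graphs by averaging.
Thus $T\geq p$.
From now on, $k$ is the least even integer greater than $T/p$, so that $k\leq3T/p$.
Let $q$ be the probability that a chain of $k$ cells errs.

\smallskip\noindent\emph{A lower bound on~$q$.}
For $w,w'\in\Sigma^T$, feed the word~$w'$ to a single cell running~$\A$.
Let $F(w\mid w')$ be the probability that, in the first $T$ rounds, all its messages lie in~$\Sigma$, its speaker sends~$w$, and its speaker decides on a value at most~$1/4$.
In the twin network, let $\G$ be the event that, in the first $T$ rounds, $\A'$ replaces no message and both speakers decide on values at most~$1/4$.
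Then $\Pr[\G]\geq2/3$.
Once the oracles and graphs are fixed, an induction on the rounds shows that the twin network produces $(w,w')$ if and only if each cell, fed with the word of the other, produces its own word.
Since the two cells are independent,
\[
  P^*(w,w'):=\Pr[\G,\ W=w,\ W'=w']=F(w\mid w')\,F(w'\mid w).
\]

Let $P\geq P^*$ be the law of $(W,W')$, and let $\pi$ be the common law of $W$ and~$W'$.
Feeding a chain with an independent word of law~$\pi$, we find
\[
  q\geq\sum_{w_0,\ldots,w_k}\pi(w_0)\prod_{i=1}^kF(w_i\mid w_{i-1}).
\]
Average each term with the term of the reversed sequence $(w_k,\ldots,w_0)$.
The inequality of arithmetic and geometric means gives
\[
  q\geq\sum_{w_0,\ldots,w_k}\sqrt{\pi(w_0)\pi(w_k)}\prod_{i=1}^k\sqrt{P^*(w_{i-1},w_i)}=\langle\varphi,A^k\varphi\rangle ,
\]
where $\varphi$ is the unit vector with entries $\sqrt{\pi(w)}$ and $A$ is the symmetric matrix with entries $\sqrt{P^*(w,w')}$.
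As $k$ is even, the spectral theorem and Jensen's inequality yield $q\geq{\langle\varphi,A\varphi\rangle}^k$.

Let $\iota:=\ln\frac{P(W,W')}{\pi(W)\pi(W')}$, so that $\E\,\iota=J$.
From $P^*\leq P$ we get
\[
  \langle\varphi,A\varphi\rangle\geq\sum_{P(w,w')>0}P^*(w,w')\sqrt{\frac{\pi(w)\pi(w')}{P(w,w')}}=\E\left[\mathbf{1}_{\G}\,e^{-\iota/2}\right].
\]
The negative part of~$\iota$ has mean at most $\E\,e^{-\iota}\leq1$, so its positive part has mean at most $J+1$.
By Markov's inequality, $\G$ and $\iota\leq3(J+1)$ hold together with probability at least~$1/3$.
Therefore $\langle\varphi,A\varphi\rangle\geq\frac13e^{-3(J+1)/2}$, and
\[
  q\geq e^{-k(3J/2+3)} .
\]

\smallskip\noindent\emph{A large network.}
Link $s:=\floor{(N-1)/(kn)}$ chains one after the other, and close the cycle with a directed path of agents with input~$1$, so that there are $N$ agents in all.
Fewer than $N/2$ agents have input~$0$, so $\theta>1/2$.
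The chains err independently, and safety requires ${(1-q)}^s\geq2/3$.
Hence $s\leq1/q$, and $N\leq kn(s+1)\leq2kn/q$.
We conclude that
\[
  \ln(N/n)\leq\ln(2k)+k(3J/2+3)\leq k(3J/2+4)\leq(5J+12)\,T/p .\qedhere
\]
\end{proof}

The simplest cell already gives a bound for every message size.

\begin{theo}\label{theo:ring}
Let $N>n\geq2$.
If a safe algorithm decides at size~$n$ in $T$ rounds with $B$ bits, then
\[
  T\geq\frac17\sqrt{\frac{n\ln(N/n)}{B}} .
\]
\end{theo}
\begin{proof}
Take as the cell a fixed directed path of $p=\floor{n/2}\geq n/3$ agents.
We have $J\leq H(W)\leq BT\ln2$, so $5J+12\leq16BT$.
Proposition~\ref{prop:unroll} gives $\ln(N/n)\leq48BT^2/n$.
\end{proof}

This bound is at most linear as soon as $n\geq\ln N$.
The estimate of~$J$ cannot be improved for a path, since the agents can relay one stream of random bits around the ring.
To go further, we need a cell that prevents such pipelining.

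\section{A cell that prevents pipelining}\label{sec:cell}

Let $n\geq128$, $r:=\ceil{\log_2n}$ and $m:=\floor{n/(8r)}$.
Then $m\geq2$ and $m\geq n/(16r)$.
The cell has three parts:
\begin{itemize}
\item a directed path of $\floor{n/4}$ agents, which starts at the collector and whose last agent forms the layer~$V_0$;
\item the layers $V_1,\ldots,V_{2r-1}$, each made of $m$ agents called \emph{relays};
\item the speaker, which forms the layer~$V_{2r}$.
\end{itemize}
In round~$t$, one agent $x^j_t$ is \emph{selected} in each layer~$V_j$, uniformly and independently of everything else.
Besides the self-loops and the path, the graph of round~$t$ contains the edges
\[
  x^0_t\to x^1_t\to\cdots\to x^{2r}_t ,
\]
an edge from the speaker to every relay, and an edge from every unselected relay to the collector.
Every agent is reachable from the collector and reaches the speaker.
The cell has at most $n/4+2rm\leq n/2$ agents, and its delay exceeds $n/4$.

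Note that a relay knows when it is selected, and that the speaker can repeat to all the relays whatever it hears.
The analysis has to allow for this feedback.

\begin{prop}\label{prop:cell}
For this cell, $J\leq8256\,r^2QT/n$.
\end{prop}

The proof concerns the first $T$ rounds of~$\A'$ on the twin network.
An agent has finitely many possible reception histories in these rounds.
We may therefore replace its oracle with a \emph{seed} that takes finitely many values, namely its map from reception histories to messages.
The notation below refers to one of the two cells, and the other is treated symmetrically.

\subsection{The observer}

Let $Y^j_t$ be the message that $x^j_t$ sends in round~$t$, so that $W_t=Y_t^{2r}$.
For $0\leq j\leq2r$, let $\lambda_j:=2^{-|j-r|}$.
For the analysis only, we draw in each round a \emph{probe} $Z^j_t$ from each layer.
With probability~$\lambda_j$, it is the message sent in round~$t$ by a uniformly random agent of~$V_j$, and otherwise it is~$\bot$.
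These choices are independent of everything else.
The observer sees
\[
  O_t:=(W_t,Z_t),\qquad\text{where } Z_t:=(Z^0_t,\ldots,Z^{2r}_t).
\]

Let $\F_t$ consist of all the seeds, and of all the selections and probes of the rounds before~$t$, in both cells.
It determines $O_{<t}$ and the message of every agent in round~$t$.
We measure how badly the observer predicts the layer~$V_j$ by
\[
  e^j_t:=I(Y^j_t;\F_t\mid O_{<t})=H(Y^j_t\mid O_{<t})-H(Y^j_t\mid\F_t),
\]
and we let
\[
  E_j:=\sum_{t=1}^Te^j_t,\qquad S:=\sum_{j=0}^{2r}\lambda_jE_j .
\]
Observe that $H(Z^j_t\mid O_{<t})-H(Z^j_t\mid\F_t)=\lambda_je^j_t$.

The \emph{record} $R^i=(R^i_0,\ldots,R^i_T)$ describes what happens downstream of the layer~$V_i$.
Its first term $R^i_0$ lists the seeds of the layers $V_l$ with $l>i$, and
\[
  R^i_t:=\big(Y^i_t,\ {(x^l_t)}_{l>i},\ Z_t\big)\qquad\text{for } t\geq1 .
\]
The prefix $R^i_{\leq t}$ determines $O_{\leq t}$.
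This is immediate for $i=2r$.
For $i<2r$, the agents of the layers after~$V_i$ include the speaker, and they hear only one another and the messages~$Y^i_t$.

Given~$\F_t$, the components of~$R^i_t$ are independent and the selections are uniform.
Subadditivity of entropy therefore gives $H(R^i_t\mid R^i_{<t})-H(R^i_t\mid\F_t)\leq e^i_t+\sum_j\lambda_je^j_t$.
Summing over~$t$, we obtain
\begin{equation}\label{eq:record}
  H(R^i)\leq H(R^i_0)+\sum_{t=1}^TH(R^i_t\mid\F_t)+E_i+S .
\end{equation}

We will use twice the following consequence of the chain rule.
Let $X$ and $X'$ be sequences indexed by $0,\ldots,T$, whose terms of index less than~$t$ are determined by~$\F_t$.
Suppose that $X_0$ and $X'_0$ are independent, and that $X_t$ and $X'_t$ are independent given~$\F_t$ for each $t\geq1$.
Then
\begin{equation}\label{eq:pair}
  H(X,X')\geq H(X_0)+H(X'_0)+\sum_{t=1}^T\big(H(X_t\mid\F_t)+H(X'_t\mid\F_t)\big).
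\end{equation}

\subsection{One layer}

If the observer predicts a layer badly, then each probe teaches it something about a typical relay of that layer, and hence about all $m$ relays at once.
But the total that it can learn about them is limited by the two adjacent layers and by~$S$.
The next lemma makes this precise.

\begin{lemma}\label{lemma:layer}
For $1\leq j\leq2r-1$,
\[
  \lambda_jE_j^2\leq\frac{6QT}{m}\,(E_{j-1}+E_{j+1}+S).
\]
\end{lemma}
\begin{proof}
Let $X$ be the history of the layer~$V_j$ in the sense of Lemma~\ref{lemma:share}: the term $X_0$ lists its seeds, and $X_t:=(x^j_t,Y^{j-1}_t)$.
The message $M^u_t$ of a relay $u\in V_j$ in round~$t$ is determined by $X^u_{<t}$ and~$O_{<t}$.

Let $O:=(O_1,\ldots,O_T)$.
For each value~$o$ of~$O$, let $\nu_o$ be the product of the law of~$X_0$ and of the conditional laws of $X_t$ given $O_{<t}=o_{<t}$, for $1\leq t\leq T$.
It satisfies the hypothesis of Lemma~\ref{lemma:share}, because $x^j_t$ is uniform and independent of $(Y^{j-1}_t,O_{<t})$.
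We apply that lemma to $\nu_o$ and to the conditional law of~$X$ given $O=o$, and we average over~$o$.
This gives
\begin{equation}\label{eq:share}
  \sum_{u\in V_j}\Delta_u\leq3\Delta ,
\end{equation}
where the averaged relative entropies are
\begin{align*}
  \Delta&=H(X_0)+\sum_{t=1}^TH(X_t\mid O_{<t})-H(X\mid O),\\
  \Delta_u&=H(X^u_0)+\sum_{t=1}^TH(X^u_t\mid O_{<t})-H(X^u\mid O).
\end{align*}

\smallskip\noindent\emph{An upper bound on~$\Delta$.}
Let $R:=R^{j+1}$.
The terms $X_0$ and $R_0$ list seeds of different agents.
Given~$\F_t$, the term $X_t$ depends only on the selections in $V_{j-1}$ and~$V_j$, whereas $R_t$ depends only on the probes and on the selections in later layers.
So~\eqref{eq:pair} applies to $X$ and~$R$.
Since $R$ determines~$O$, inequalities~\eqref{eq:pair} and~\eqref{eq:record} yield
\[
  H(X\mid O)\geq H(X,R)-H(R)\geq H(X_0)+\sum_{t=1}^TH(X_t\mid\F_t)-E_{j+1}-S .
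\]
As $H(X_t\mid O_{<t})-H(X_t\mid\F_t)=e^{j-1}_t$, it follows that
\begin{equation}\label{eq:upper}
  \Delta\leq E_{j-1}+E_{j+1}+S .
\end{equation}

\smallskip\noindent\emph{A lower bound on the~$\Delta_u$.}
By the chain rule and subadditivity,
\[
  H(X^u,O)\leq H(X^u_0)+\sum_{t=1}^T\big(H(X^u_t\mid O_{<t})+H(O_t\mid X^u_{<t},O_{<t})\big).
\]
Subtracting $H(O)=\sum_tH(O_t\mid O_{<t})$, we find
\[
  \Delta_u\geq\sum_{t=1}^TI(O_t;X^u_{<t}\mid O_{<t})\geq\sum_{t=1}^TI(Z^j_t;M^u_t\mid O_{<t})=\lambda_j\sum_{t=1}^TI(Y^j_t;M^u_t\mid O_{<t}).
\]
Let $v$ be a uniformly random relay of~$V_j$, independent of everything else.
Then
\[
  \frac1m\sum_{u\in V_j}I(Y^j_t;M^u_t\mid O_{<t})=I(Y^j_t;M^v_t,v\mid O_{<t})\geq I(Y^j_t;M^v_t\mid O_{<t}).
\]
The messages $Y^j_t$ and $M^v_t$ are i.i.d.\ given~$\F_t$.
We apply Lemma~\ref{lemma:two} conditionally on each value of~$O_{<t}$, and then Jensen's inequality.
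This shows that the right-hand side is at least ${(e^j_t)}^2/(2Q)$.
By the Cauchy--Schwarz inequality over the rounds,
\begin{equation}\label{eq:lower}
  \sum_{u\in V_j}\Delta_u\geq\frac{m\lambda_jE_j^2}{2QT}.
\end{equation}
The lemma follows from~\eqref{eq:share}, \eqref{eq:upper} and~\eqref{eq:lower}.
\end{proof}

\subsection{The whole cell}

\begin{proof}[Proof of Proposition~\ref{prop:cell}]
Let $a_j:=\lambda_jE_j$ and $\kappa:=QT/m$, so that $S=\sum_ja_j$.
Consecutive rates differ by a factor of~$2$.
Multiplying the inequality of Lemma~\ref{lemma:layer} by~$\lambda_j$ thus gives
\[
  a_j^2\leq6\kappa\,(2a_{j-1}+2a_{j+1}+\lambda_jS)\qquad\text{for }1\leq j\leq2r-1 .
\]
For $j\in\{0,2r\}$ we have $a_j\leq2^{-r}T\ln Q\leq\kappa$, so $a_j^2\leq\kappa a_j$.
Since $\sum_j\lambda_j<3$, summing these inequalities gives $\sum_ja_j^2\leq43\kappa S$.
On the other hand, $S^2\leq(2r+1)\sum_ja_j^2$.
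Hence
\[
  S\leq43(2r+1)\kappa\leq2064\,r^2QT/n .
\]

Now let $R$ and $R'$ be the records of the middle layers~$V_r$ of the two cells.
They determine $W$ and $W'$ respectively, and they satisfy the hypotheses of~\eqref{eq:pair}.
By symmetry, $E_r$ and $S$ have the same values in both cells.
Using~\eqref{eq:record}, \eqref{eq:pair} and $\lambda_r=1$, we conclude that
\[
  J\leq H(R)+H(R')-H(R,R')\leq2(E_r+S)\leq4S .\qedhere
\]
\end{proof}

The main theorem follows from Propositions~\ref{prop:unroll} and~\ref{prop:cell}.

\begin{theo}\label{theo:main}
Let $N>n\geq128$.
If a safe algorithm decides at size~$n$ in $T$ rounds with $B$ bits, then
\[
  T\geq\frac{n\sqrt{\ln(N/n)}}{410\cdot2^{B/2}\ceil{\log_2n}} .
\]
\end{theo}
\begin{proof}
The delay of the cell exceeds $n/4$, so $T>n/4$ and $12\leq r^2QT/n$.
The two propositions give
\[
  \ln(N/n)\leq\frac{4T}{n}\,(5\cdot8256+1)\,\frac{r^2QT}{n}\leq{\left(\frac{410\,rT}{n}\right)}^2Q .\qedhere
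\]
\end{proof}

In the networks used for Theorems~\ref{theo:ring} and~\ref{theo:main}, the out-degree of an agent never changes.
For an agent of a cell, it is the same in the twin network and in the large network.
Both proofs therefore remain valid if the agents learn their out-degrees before sending.

\section{Randomized algorithm}\label{sec:alg}

We now present an algorithm~$\algs$ with $B$-bit messages, for any integer $B\geq2$, accuracy $\varepsilon\in(0,1/2)$ and error probability $\eta\in(0,1/2)$.
The agents try the guesses $m=1,2,4,\ldots$ for~$n$, one per \emph{phase}.
They flood sparse random vectors, and they accept~$m$ if at least half of the entries remain zero.
After each flood, neighbors compare their results, and any disagreement raises an alarm.

The comparisons are what yields the square root.
In a large network, a phase with $k$ floods lets an agent hear the alarms of $km$ agents.
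If none of them has raised an alarm, then all of them took part in floods with unusually many zeros.
So the evidence grows both with the number of floods and with the number of agents involved.

Let $b:=B-1$, and let $k_m$ be the least positive integer~$k$ such that
\begin{equation}\label{eq:k}
  kb\geq8\ln\frac{8}{\eta}\qquad\text{and}\qquad k^2b\geq4\ln\frac{8N}{\eta m}.
\end{equation}
Let $\ell:=\ceil{80000\,\varepsilon^{-2}\ln(8/\eta)}$.
The code is given in Algorithm~\ref{alg:s}.
In \emph{every} round of a phase, one bit of each message carries the alarm of the sender, and an agent that receives a raised alarm raises its own.
An agent whose alarm is not raised is \emph{calm}.

\begin{algorithm}[ht]
\caption{The algorithm $\algs$, as run by agent~$u$}\label{alg:s}
\begin{algorithmic}[1]
\For{$m=1,2,4,\ldots$}
  \State Clear the alarm and set $c_u\gets0$.
  \For{$i=1,\ldots,k_m$}
    \State Draw $y_u\in{\{0,1\}}^b$ with independent entries, each $0$ with probability $e^{-4/m}$.
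    \State Flood $y_u$ for $m$ rounds.
    \State For $m$ rounds, send $y_u$; raise the alarm on receiving a different vector.\label{line:compare}
    \State Add the number of zeros of $y_u$ to $c_u$.
  \EndFor
  \State If $c_u<k_mb/2$, raise the alarm.\label{line:count}
  \State For $2k_mm$ rounds, only forward the alarm.
  \State If calm, \emph{accept} $m$ and leave the loop.
\EndFor
\State Draw $\ell$ independent bits, each $0$ with probability $e^{-1/m}$.
\State Draw $\ell$ more independent bits, each $0$ with probability $e^{-\theta_u/m}$.
\State Flood these $2\ell$ bits, $B$ at a time, for $m$ rounds each time.
\State Let $f$ and $g$ be the fractions of zeros among the first and the last $\ell$ results.
\State Decide on $\ln g/\ln f$, or on $0$ if this is undefined.
\end{algorithmic}
\end{algorithm}

Fix a network of $n\leq N$ agents.
To analyze the phases, we may pretend that no agent ever leaves the loop, since this changes nothing up to the first acceptance.
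In the phase of guess~$m$, write $k:=k_m$, $K:=kb$ and $h:=\min\{n,km\}$.
Let $t_1$ be the round that ends with line~\ref{line:count}, and let $t_2:=t_1+km$.

\begin{lemma}\label{lemma:calm}
If $m<n$, then each agent~$u$ is calm at the end of round~$t_2$ with probability at most $e^{-Kh/(2m)}$.
\end{lemma}
\begin{proof}
Let $U:=\In_{t_1,t_2}(u)$, so that $|U|\geq h$ by~\eqref{eq:cone}.
Consider one iteration of the inner loop, in which line~\ref{line:compare} occupies the rounds $s+1,\ldots,s+m$.
For $v\in U$, let $C(v):=\In_{s,s+m}(v)$.
Join two agents $v,v'\in U$ when $C(v)$ meets $C(v')$, and let $U_1,U_2,\ldots$ be the connected components of the resulting graph.
The sets $C_i:=\bigcup_{v\in U_i}C(v)$ are pairwise disjoint, they depend only on the network, and
\[
  |C_i|\geq\max\{m,|U_i|\}.
\]
An entry is \emph{silent} in~$C_i$ if every agent of~$C_i$ drew a zero for it in this iteration.
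This has probability $e^{-4|C_i|/m}$, independently across iterations, components and entries.
Let $\Xi$ be the sum of~$|U_i|$ over all iterations, all components~$i$, and all entries silent in~$C_i$.

Suppose that $u$ is calm at the end of round~$t_2$.
Then every $v\in U$ is calm at the end of round~$t_1$.
During line~\ref{line:compare}, every $w\in C(v)$ holds the same vector as~$v$.
Indeed, otherwise two consecutive agents on a dynamic path from $w$ to~$v$ would disagree, and the alarm would follow the rest of that path to~$v$.
So all the agents of~$C_i$ hold the same vector.
Since flooding never erases a one, each zero of this vector is silent in~$C_i$.
It follows that
\[
  \Xi\geq\sum_{v\in U}c_v\geq K|U|/2 .
\]

It remains to bound the probability of this inequality.
For one component and one entry, let $x:=2|U_i|/m$ and $z:=4|C_i|/m$, so that $z\geq\max\{4,2x\}$.
The corresponding factor of $\E\,e^{2\Xi/m}$ is
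\[
  1+(e^x-1)e^{-z}\leq1+xe^{x-z}\leq1+xe^{-2}\leq e^{x/4}.
\]
The values of~$x$ sum to $2K|U|/m$, so $\E\,e^{2\Xi/m}\leq e^{K|U|/(2m)}$.
By Markov's inequality, $\Pr[\Xi\geq K|U|/2]\leq e^{-K|U|/(2m)}$.
\end{proof}

\begin{prop}\label{prop:accept}
With probability at least $1-\eta/2$, all the agents accept the same guess~$m$, and $n\leq m<32n$.
\end{prop}
\begin{proof}
Let $m<n$.
If some agent accepts~$m$, then by~\eqref{eq:cone} at least $h$ agents were calm at the end of round~$t_2$.
By Lemma~\ref{lemma:calm} and Markov's inequality, this has probability at most $(n/h)\,e^{-Kh/(2m)}$.
If $h=n$, the first condition in~\eqref{eq:k} bounds this quantity by ${(\eta/8)}^{4n/m}$.
If $h=km$, the second condition bounds it by $(N/m){(\eta m/(8N))}^2$.
In both cases, it is at most $\eta m/(8n)$.
Summing over the powers of two, some guess smaller than~$n$ is accepted with probability at most $\eta/4$.

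If $m\geq n$, all floods are complete.
Line~\ref{line:compare} then raises no alarm and all the counters are equal, so either all the agents accept or none does.
For the guess with $16n\leq m<32n$, each of the $K$ flooded entries is zero with probability $e^{-4n/m}>3/4$.
By Hoeffding's inequality, this guess is rejected with probability at most $e^{-K/8}\leq\eta/8$.
\end{proof}

\begin{theo}\label{theo:alg}
Let $B\geq2$ and $\varepsilon,\eta\in(0,1/2)$.
In every network of $n\leq N$ agents with synchronous starts and inputs in $[0,1]$, the algorithm~$\algs$ uses $B$-bit messages.
With probability at least $1-\eta$, all the agents decide in the same round, on the same value in $[\theta-\varepsilon,\theta+\varepsilon]$, after
\[
  O\left(n\left(1+\sqrt{\frac{\log(N/n)}{B}}+\frac{\log(1/\eta)}{\varepsilon^2B}\right)\right)
\]
rounds.
\end{theo}
\begin{proof}
Condition on the event of Proposition~\ref{prop:accept} and on the accepted guess~$m$.
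The last floods are complete, so all the agents obtain the same $f$ and~$g$.
Each of these is the average of $\ell$ independent bits, and their means $e^{-n/m}$ and $e^{-\theta n/m}$ lie in $[1/e,1]$.
Let $\delta:=\varepsilon/400$.
By Hoeffding's inequality, both are within~$\delta$ of their means with probability at least $1-4e^{-2\ell\delta^2}\geq1-\eta/2$.
In that case $f,g>1/3$, so
\[
  |\ln f+n/m|\leq3\delta\qquad\text{and}\qquad|\ln g+\theta n/m|\leq3\delta .
\]
Hence $|\ln g-\theta\ln f|\leq6\delta$ and $|\ln f|\geq1/32-3\delta\geq1/40$.
The decision is thus within $240\delta\leq\varepsilon$ of~$\theta$.

The phase of guess~$m$ lasts $4k_mm$ rounds.
By~\eqref{eq:k},
\[
  k_m=O\left(1+\frac{\log(1/\eta)}{B}+\sqrt{\frac{\log(N/n)}{B}}+\sqrt{\log\max\{1,n/m\}}\right).
\]
Over the powers of two below $32n$, both $\sum m$ and $\sum m\sqrt{\log\max\{1,n/m\}}$ are $O(n)$.
The last floods take at most $32n\ceil{2\ell/B}$ rounds, and the time bound follows.
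\end{proof}

With $\varepsilon=1/4$ and $\eta=1/3$, the algorithm~$\algs$ is safe.
Since $n'\sqrt{\ln(n/n')}\leq n$ for $n'\leq n$, it decides at each size $n\leq N$ in $Cn\big(1+\sqrt{\ln(N/n)/B}\big)$ rounds, for an absolute constant~$C$.
We can thus compare it with the lower bounds.

\begin{coro}
Consider safe algorithms with synchronous starts.
\begin{enumerate}
\item Fix $B\geq2$, and let $n\geq128$ and $N\geq2n$.
The least number of rounds needed to decide at size~$n$ with $B$ bits is $O\big(n\sqrt{\log(N/n)}\big)$ and $\Omega\big(n\sqrt{\log(N/n)}/\log n\big)$.
\item Let $c\geq2C$ and $N\geq3$.
The least~$B$ for which one algorithm decides at every size $n\leq N$ in $cn$ rounds with $B$ bits is $\Theta(1+\log N/c^2)$.
\end{enumerate}
\end{coro}
\begin{proof}
The first claim combines Theorems~\ref{theo:main} and~\ref{theo:alg}.
For the second, $B=\max\{2,\ceil{4C^2\ln N/c^2}\}$ is enough for~$\algs$.
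Conversely, Theorem~\ref{theo:ring} with $n=2$ gives $B\geq\ln(N/2)/(98c^2)$.
\end{proof}

The last inequality holds for every $c>0$.
For $c=2$, it shows that any algorithm with the guarantee of~$\overline{\mathcal{R}}_{\mathcal{D}}$ needs messages of $\Omega(\log N)$ bits.

\section{Conclusion}\label{sec:conclusion}

When the size bound is loose enough, the short messages and the linear decision time of~\cite{CL} cannot be obtained together.
With messages of a constant size $B\geq2$ and synchronous starts, deciding takes $n\sqrt{\log(N/n)}$ rounds, up to a factor $O(\log n)$.
This cost comes from detecting termination, since the agents in our twin networks all have the same input.

Three questions remain open.
The first is to close the factor $\log n$, which would tell whether constant-size messages allow linear-time decisions when $N$ is polynomial in~$n$.
The second is the dependence on~$B$ in large networks, as Theorem~\ref{theo:main} loses a factor $2^{B/2}$ where Theorem~\ref{theo:alg} gains only~$\sqrt{B}$.
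The third is whether the running time of~$\algs$ can be achieved with a single bit per message, or under asynchronous starts.

\end{document}
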